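# Optimal Convex Bounds for AUC and Probability of Exceedance under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract** Buffered Probability of Exceedance (bPOE) is known as the tightest quasi-convex upper bound on the probability that an error reaches a threshold, and Buffered AUC (bAUC) as the tightest quasi-concave lower bound on AUC. These statements compare bounds that see only the distribution of the total error. We determine the cost of convexity when the error is a sum of $n$ independent terms and a bound may use the distribution of each term. Let $V$ be the smallest value that any such bound takes on a given instance. It is known that bPOE can be of order $V^{1/2}$. We construct a bound, Balanced bPOE, which is $O(V^{2/3})$ uniformly over $n$ and all integrable distributions, and we prove that the exponent $2/3$ is optimal. For a given $n$, the best possible guarantee is $\min\{nV,V^{2/3}\}$ up to logarithmic factors. A deterministic polynomial-time algorithm attains the exponent $2/3$ for a linear chance constraint with independent discrete data. For AUC, the best guarantee has exact order $V\ln(1/V)$ and is attained by buffering the two classes separately. On a four-point example, this gives ranking error $O(\epsilon^2\ln(1/\epsilon))$, while bAUC maximization and RankSVM give error $\Omega(\epsilon)$.

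**Keywords** Buffered Probability of Exceedance · Conditional Value-at-Risk · AUC · Chance Constraint · Convex Order · Independent Random Variables

## 1 Introduction

Many performance metrics and reliability requirements are stated through a Probability of Exceedance (POE). In binary classification, the Area Under the ROC Curve (AUC) is one minus the probability that a negative instance scores at least as high as a positive one. In stochastic programming, a chance constraint limits the probability that a random inequality fails. Since POE is not convex in the decision, it is usually replaced by an upper bound with convex sublevel sets. A basic question is how much must be lost in this replacement.

The accepted answer rests on the superquantile, or Conditional Value-at-Risk (CVaR) [10]. Nemirovski and Shapiro [8] showed that CVaR gives the least conservative of the approximations obtained by applying a convex function to the error. Its inverse, bPOE, is the smallest quasi-convex upper bound on POE that depends only on the distribution of the error [7]. Norton and Uryasev [9] derived a minimization formula for bPOE and used it to define bAUC. They identified bAUC as the tightest quasi-concave lower bound on AUC and offered this as a reason for the success of RankSVM.

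These results leave independence unused. A ranking error is the difference of two independent scores, and a chance constraint often involves a sum of many independent terms. A bound may depend on the distribution of each term, just as the ROC curve depends on both class distributions. We therefore compare a bound with $V$, the smallest value that any quasi-convex bound of this kind takes on the same instance.

The closest earlier work is by Jia, Wang and Xu [6], on Bayesian persuasion with independent sources. By Proposition 1 below, their product value is $V$, while their joint value is bPOE. Their Theorems 2.1 and 4.1 then say that bPOE is at most $6V^{1/2}$ and that the exponent is sharp for two terms. This measures the loss of bPOE. It does not say whether the loss is forced by convexity.

Our main contribution is to determine the loss that is forced. The worst-case orders are as follows.

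| Number of terms | bPOE [6] | Best convex bound (this paper) |
|---|---|---|
| Any fixed $n\ge2$, including AUC | $V^{1/2}$ | $V\ln(1/V)$ |
| Unrestricted | $V^{1/2}$ | $V^{2/3}$ |

Thus, under independence, CVaR can be improved by a power of the risk level without giving up convexity. We attain the exponent $2/3$ by adding a balance condition to the dual description of bPOE, and we turn the construction into a polynomial-time algorithm. For AUC, a simpler metric attains the optimal order.

Section 2 defines the benchmark and states the main result. Section 3 introduces Balanced bPOE, proves that its exponent is optimal, and treats optimization. Section 4 treats AUC and RankSVM. The two longer proofs are in the appendices.

## 2 Convex Bounds on POE

Let $U=(U_1,\dots,U_n)$ have the uniform law $P$ on $[0,1]^n$. Let $\mathscr X_n$ be the linear space of tuples $X=(X_1,\dots,X_n)$ in which $X_i$ is an integrable function of $U_i$, and write $S=\sum_iX_i$. We write $I_A$ for an indicator, $[x]^+=\max\{x,0\}$, $\sup X_i$ for the essential supremum, and $\lambda_i$ for the $i$th marginal of a measure $\lambda$. The letters $c,C$ denote positive absolute constants which may change between occurrences.

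### 2.1 bPOE and Independent Errors

Absorbing the threshold into $X_1$, POE and bPOE [9] are

$$p(X)=P(S\ge0),\qquad \bar p(X)=\inf_{a\ge0}E[aS+1]^+.\tag{1}$$

**Definition 1.** *A function $B:\mathscr X_n\to[0,\infty)$ is a convex bound if $B\ge p$, its sublevel sets are convex, and $B(X)$ depends only on the laws of $X_1,\dots,X_n$.*

Both bPOE and the Chernoff bound are convex bounds. If $X(w)$ is affine in a decision $w$, then $B(X(w))\le\epsilon$ is a convex restriction which implies $p(X(w))\le\epsilon$.

### 2.2 Defining the Benchmark: Two Perspectives

For integrable variables, write $Y_i\preceq X_i$ if $E\phi(Y_i)\le E\phi(X_i)$ for all nondecreasing convex $\phi$. It suffices to check $\phi(x)=[x-z]^+$ for all $z$. Define

$$V(X)=\sup\Big\{P\Big(\sum_iY_i\ge0\Big)\ :\ Y_i\preceq X_i,\ \ Y_1,\dots,Y_n\text{ independent}\Big\}.\tag{2}$$

If also $EY_i=EX_i$, we call $Y_i$ a *contraction* of $X_i$. Every $Y_i\preceq X_i$ is stochastically dominated by a contraction [13, Theorem 4.A.6], so (2) may be restricted to contractions.

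Thus $V$ is a distributionally robust POE. For example, if $X_i$ takes two values, its contractions are all variables with the same mean that lie between those values. The next proposition gives the second perspective.

**Proposition 1.** *For every $X$, the minimum of $B(X)$ over all convex bounds equals $V(X)$.*

*Proof.* The set $\{Y\in\mathscr X_n:Y_i\preceq X_i\text{ for all }i\}$ is convex. The function equal to $V(X)$ on this set and to $1$ elsewhere is therefore a convex bound.

Conversely, let $B$ be a convex bound. By Ryff's theorem [11, 12], the contractions of $X_i$ in $L^1[0,1]$ form the closed convex hull of the functions distributed as $X_i$. Every tuple of contractions is thus an $L^1$ limit of tuples $X'$ with $p(X')\le B(X')\le B(X)$. Hence $P(\sum_iY_i>0)\le B(X)$ for all independent $Y_i\preceq X_i$. It remains to handle ties.

*Case 1: $\sum_i\sup X_i\le0$.* The relation $Y_i\preceq X_i$ implies $Y_i\le\sup X_i$ and $P(Y_i=\sup X_i)\le P(X_i=\sup X_i)$. So $V(X)=p(X)\le B(X)$.

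*Case 2: $\sum_i\sup X_i>0$.* Choose $z_i<z_i'<\sup X_i$ with $\sum_iz_i>0$, and fix $s\in(0,1)$. Independently for each $i$, let $Y_i'$ equal $Y_i+\gamma I_{Y_i\le z_i}$ with probability $1-s$, and a copy of $\min\{X_i,z_i'\}$ otherwise. If $0<\gamma\le\min_i\min\{z_i'-z_i,\ sE[X_i-z_i']^+\}$, then $Y_i'\preceq X_i$. Moreover, $P(\sum_iY_i'>0)\ge(1-s)^nP(\sum_iY_i\ge0)$. Let $s\to0$. □

### 2.3 The Price of Convexity

The minimizer in Proposition 1 is tailored to one instance. We ask how well a single bound can do on all instances.

**Definition 2.** *The price of convexity at level $v$ is*

$$\psi_n(v)=\inf_B\ \sup\{B(X):X\in\mathscr X_n,\ V(X)\le v\},$$

*where the infimum is over convex bounds.*

Let $K_v$ be the convex hull of $\{X:V(X)\le v\}$. Then

$$\psi_n(v)=\sup_{X\in K_v}p(X).\tag{3}$$

The inequality "$\ge$" follows from Definition 1. For the reverse, put $B^*(X)=\inf\{\sup_{K_v}p:v\in(0,1],\ X\in K_v\}$. This function dominates $p$, and it is quasi-convex because the sets $K_v$ are nested. In a convex decomposition $X=\sum_j\alpha_jX^{(j)}$, we may replace $X_i^{(j)}$ by $E[X_i^{(j)}\mid X_i]$ without increasing $V(X^{(j)})$. So membership in $K_v$ depends only on the laws of the $X_i$. Thus $B^*$ is a convex bound, and it attains (3) for all $v$ at once.

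The following is our main result.

**Proposition 2.** *For all $n\ge2$ and $0<v\le1/2$, with $L=\ln(1/v)$,*

$$c\min\{(n+L)v,\ v^{2/3}\}\ \le\ \psi_n(v)\ \le\ C\min\{n^2Lv,\ nL^3v,\ v^{2/3}\}.$$

*In particular, $\psi_n(v)$ has order $v\ln(1/v)$ for each fixed $n$, and order $v^{2/3}$ for $n\ge v^{-1/3}$.*

*Proof.* See Appendix B, which uses Propositions 3, 4, 5 and 8. □

One consequence is that no smallest convex bound exists for $n\ge2$. Such a bound would equal $V$, which would give $\psi_n(v)\le v$.

## 3 Balanced bPOE: A New Convex Bound

### 3.1 Balanced bPOE

In dual form, bPOE is the largest probability of a randomized event on which the mean of $S$ is nonnegative. We ask in addition that the event give a fair share of weight to every value of every coordinate. For a product probability measure $Q$ and $\eta\in[0,1]$, let

$$b_{Q,\eta}(X)=\max\big\{E_Qf:\ 0\le f\le1,\ \ E_Q[fS]\ge0,\ \ E_Q[f\mid U_i]\ge\eta E_Qf\ \text{ for all }i\big\}.\tag{4}$$

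We call the last constraints the *balance constraints*. The set $\{0\le f\le1\}$ is weak-star compact, so the minimax theorem gives a counterpart of (1):

$$b_{Q,\eta}(X)=\inf_{a\ge0,\ W}E_Q[aS+W-\eta E_QW+1]^+.$$

Here $W=\sum_iW_i(U_i)$ with bounded $W_i\ge0$. Some values of a coordinate may be incompatible with exceedance, so we allow values to be discarded before balance is imposed.

**Definition 3.** *For $0<\delta\le1$, Balanced bPOE is*

$$\hat p_\delta(X)=e^\delta\sup_{\beta,Q}\ \beta\, b_{Q,\eta}(X),\qquad \eta=\tfrac14\delta\beta^{1/4},$$

*where the supremum is over $\beta\in(0,1]$ and product probability measures $Q$ with $\beta Q\le P$.*

The proof that this dominates POE is a weighted form of the familiar argument that deleting vertices of low degree leaves a subgraph of large minimum degree.

**Proposition 3.** *Balanced bPOE is a convex bound, and $\hat p_\delta\le e^\delta\bar p$.*

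*Proof.* The set $\{\hat p_\delta\le\alpha\}$ is the intersection of the half-spaces $\{X:E_Q[fS]<0\}$ over all $(\beta,Q,f)$ that satisfy the balance constraints and $e^\delta\beta E_Qf>\alpha$. It is therefore convex.

Replace the density of each $Q_i$ by its conditional expectation given $X_i$, and replace $f$ by $E_Q[f\mid X_1,\dots,X_n]$. This preserves the objective and all constraints. Hence $\hat p_\delta$ depends only on the laws of the $X_i$.

For feasible $f$ and $a\ge0$, we have $\beta E_Qf\le\beta E_Q[f(aS+1)]\le E[aS+1]^+$. This proves $\hat p_\delta\le e^\delta\bar p$.

Finally, let $A=\{S\ge0\}$ have positive probability. Over products $\rho=\prod_i\rho_i(U_i)$ with $0\le\rho_i\le1$, maximize

$$\Phi(\rho)=E[\rho I_A]\exp\big(-\delta(E\rho)^{1/4}\big).$$

The map $(\rho_i)_i\mapsto E[\rho g]$ is weak-star continuous when $g$ is a product of integrable one-variable functions. By approximation, it is so for every $g\in L^1$. Hence a maximizer exists, and its value is at least $\Phi(1)=e^{-\delta}P(A)$.

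At a maximizer, put $\beta=E\rho$, $Q=\rho P/\beta$ and $\lambda=Q(\cdot\mid A)$. Multiply $\rho_i$ by $1-sI_F$ for a measurable $F\subset[0,1]$. The right derivative of $\ln\Phi$ at $s=0$ is $-\lambda_i(F)+\eta Q_i(F)$, and it must be nonpositive. So $f=I_A$ is feasible in (4), and $\hat p_\delta(X)\ge e^\delta E[\rho I_A]\ge P(A)$. □

### 3.2 Balanced bPOE Attains the Exponent 2/3

The central estimate says that a balanced event with nonnegative mean can be imitated by independent contractions.

**Proposition 4.** *Let $t,\eta\in(0,1]$. Suppose that a probability measure $\lambda$ satisfies*

$$t\lambda\le P,\qquad \lambda_i\ge\eta P_i\ \text{ for all }i,\qquad E_\lambda S\ge0.$$

*Then*

$$V(X)\ge c\,\eta^2t^{3/2}.\tag{5}$$

*Consequently, for every $n$, every $X\in\mathscr X_n$ and every convex bound $B$,*

$$\hat p_\delta(X)\le C\delta^{-4/3}V(X)^{2/3}\le C\delta^{-4/3}B(X)^{2/3}.\tag{6}$$

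*Proof.* See Appendix A. □

Thus Balanced bPOE loses at most a factor $e^\delta$ against bPOE on any instance, and it has a better exponent against all competitors. Also, since $V\le\hat p_1\le CV^{2/3}$, the convex hull of the robust feasible set $\{V\le\epsilon\}$ lies in $\{V\le C\epsilon^{2/3}\}$ in every dimension.

### 3.3 Optimality of the Exponent

The matching lower bound needs only weighted sums of identically distributed Bernoulli variables.

**Proposition 5.** *For $0<v\le1/2$, we have $\psi_n(v)\ge c\min\{nv,v^{2/3}\}$.*

*Proof.* Let $s=v/12$, $k=\min\{n,\lfloor s^{-1/3}\rfloor\}$ and $\gamma=1/(2k)$. For $i,j\le k$, put

$$X_i^{(j)}=(1-\gamma+I_{i=j})I_{U_i\le s}-1/k,$$

and let the remaining coordinates be zero. The average of these $k$ tuples has sum $(1+\gamma)\sum_{i\le k}I_{U_i\le s}-1$. Its POE is $1-(1-s)^k\ge ks/2$. By (3), it suffices to show that $V(X^{(j)})\le v$.

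Let $Y_i$ be independent contractions of $X_i^{(j)}+1/k$ for $i\le k$. They are nonnegative, have means at most $2s$, and satisfy $Y_i\le1-\gamma$ for $i\ne j$. The event $Y_j>1-\gamma$ has probability at most $4s$. Outside it, $T=\sum_iY_i\ge1$ implies

$$\sum_{i\ne l}Y_iY_l=\sum_iY_i(T-Y_i)\ge\gamma.$$

By independence and Markov's inequality, this has probability at most $(2ks)^2/\gamma=8k^3s^2\le8s$. Hence $V(X^{(j)})\le12s=v$. □

### 3.4 Optimization with Balanced bPOE

The guarantee can be obtained without evaluating $\hat p_\delta$. Assume that each coordinate has a finite list of scenarios with rational probabilities, and that $X_i(w)$ is a rational affine function of $w$ in each scenario. Let $\mathscr W$ be a polytope given by rational inequalities, which may include a bound on a linear objective. The number of joint scenarios can be exponential in the input length.

**Proposition 6.** *Given rational $\epsilon\in(0,1)$, a deterministic algorithm does one of the following in time polynomial in the input length:*

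1. *It finds $w\in\mathscr W$ with $p(X(w))\le\epsilon$.*
2. *It correctly reports that $B(X(w))\ge c\epsilon^{3/2}$ for every $w\in\mathscr W$ and every convex bound $B$.*

*Proof.* Let $R$ be a product of scenario sets and $A\subset R$ a set of joint scenarios. Call $(R,A)$ a *cut* if $eP(A)>\epsilon/2$ and $I_A$ satisfies the balance constraints for $Q=P(\cdot\mid R)$ and $\eta=P(R)^{1/4}/4$. If $\hat p_1(X(w))\le\epsilon/2$, then $E[S(w)I_A]<0$ for every cut.

These are finitely many linear inequalities, each of polynomial encoding length. If they have a solution in $\mathscr W$, they have one with slack $\sigma$, for a known $\sigma>0$ of polynomial encoding length. Apply the ellipsoid method [4] to the polytope defined by this slack. We show how to either certify $p(X(w))\le\epsilon$ or find a violated cut at each query $w\in\mathscr W$. If no point is certified, the method proves that the polytope is empty, and the second outcome follows from (6).

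First, use the rounding device of approximate knapsack counting [3]. Let $\gamma=1-1/(2n)$ and $T_0=0$. For $j\ge0$, let $g_j$ be the largest number with $P(T_{i-1}+X_i(w)\ge g_j)\ge\gamma^j$. Obtain $T_i$ by rounding $T_{i-1}+X_i(w)$ down to the grid $\{g_j\}$. This grid has polynomially many points, and rounding preserves at least a fraction $\gamma$ of every upper tail probability.

Thus $A'=\{T_n\ge0\}$ is contained in $\{S(w)\ge0\}$ and has at least half its probability. If $P(A')\le\epsilon/2$, certify $w$.

Otherwise, start with $R$ equal to the whole space. Suppose that a remaining scenario of some coordinate has probability $x$ given $R$, but less than $\eta x$ given $A'\cap R$. Delete it, update $\eta$, and repeat. Dynamic programming on the grids computes these probabilities exactly. Each deletion changes $\ln P(A'\cap R)-P(R)^{1/4}$ by at least

$$\ln(1-\eta x)+4\eta\big(1-(1-x)^{1/4}\big).$$

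This expression vanishes at $x=0$ and is nondecreasing, since $(1-x)^{3/4}\le1-\eta x$. At termination, therefore, $eP(A'\cap R)\ge P(A')>\epsilon/2$. So $(R,A'\cap R)$ is a cut violated by $w$. □

## 4 Class-wise Buffered AUC

### 4.1 Buffering Each Class Separately

Let $Z^-,Z^+$ be independent feature vectors from the two classes. A scoring function $h$ with integrable scores gives the pair $X(h)=(h(Z^-),-h(Z^+))$, which is linear in $h$. As in [9], $AUC(h)=1-p(X(h))$ and $bAUC(h)=1-\bar p(X(h))$.

The superquantile $\bar q_{1-x}(Y)$ is the mean of the top fraction $x$ of $Y$. It is convex in $Y$ and monotone under $\preceq$. Define

$$R(X)=\{(x,y)\in(0,1]^2:\ \bar q_{1-x}(X_1)+\bar q_{1-y}(X_2)\ge0\},\qquad r(X)=\sup_{(x,y)\in R(X)}xy,$$

with $r(X)=0$ if $R(X)$ is empty.

**Definition 4.** *Class-wise Buffered AUC is $cAUC(h)=1-r\ln(e/r)$, where $r=r(X(h))$. Its value is $1$ when $r=0$.*

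In words, we compare the mean of the highest negative scores with the mean of the lowest positive scores. The number $r$ is the largest fraction of pairs covered by two such groups whose means are misranked. On a sample, both superquantile curves are obtained by sorting. Class-wise tail means also underlie the reduced convex hulls of the $\nu$-SVM [1], and $r\ln(e/r)$ is Fisher's rule for combining two p-values.

**Proposition 7.** *The function $r\ln(e/r)$ is a convex bound on $\mathscr X_2$, and $r\le V$. Hence cAUC is a quasi-concave lower bound on AUC, and*

$$1-cAUC(h)\le V\ln(e/V),\qquad V=V(X(h)).$$

*Proof.* If $(x,y)\in R(X)$, replace the top fractions $x$ of $X_1$ and $y$ of $X_2$ by their means. These contractions show that $V(X)\ge xy$. Conversely, if $Y_i\preceq X_i$, each quantile of $Y_i$ is at most the corresponding superquantile of $X_i$. Representing $Y_1,Y_2$ by their quantile functions gives

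$$r(X)\le V(X)\le\operatorname{area}R(X)\le r(X)\ln(e/r(X)).\tag{7}$$

The last expression is the area of $\{xy\le r(X)\}$ in the unit square.

The set $\{r\le\alpha\}$ is the intersection, over $xy>\alpha$, of the convex sets $\{\bar q_{1-x}(X_1)+\bar q_{1-y}(X_2)<0\}$. Since $r\ln(e/r)$ is increasing on $[0,1]$, the claims follow. □

### 4.2 Optimality of the Logarithm

**Proposition 8.** *For $0<v\le1/2$, we have $\psi_2(v)\ge cv\ln(1/v)$.*

*Proof.* By Proposition 5, we may assume that $v$ is small. Put $u=2v/3$ and $G(s)=[1-\sqrt s]^+$. For $a\in[u,1]$, let

$$X^{(a)}=\big(G(U_1/a)-\tfrac12,\ \ G(aU_2/u)-\tfrac12\big).$$

The mean $\bar G(s)$ of $G$ over $[0,s]$ equals $1-\frac23\sqrt s$ for $s\le1$ and $1/(3s)$ for $s\ge1$. If $s>1$, then $\bar G(s)+\bar G(s')\ge1$ forces $s'\le1/(4s^2)$. By symmetry, this inequality defines a region of area at most $3/2$. Rescaling and using (7), we get $V(X^{(a)})\le3u/2=v$.

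Average these pairs with weight proportional to $da/a$. Fix $(U_1,U_2)=(x,y)\in[u,1]^2$ with $\gamma=xy/u<e^{-4}$. Substituting $s=x/a$, the averaged sum is a positive multiple of

$$\int_x^{x/u}\Big(I_{\gamma\le s\le1}-\sqrt s\,I_{s\le1}-\sqrt{\gamma/s}\,I_{s\ge\gamma}\Big)\frac{ds}{s}\ \ge\ \ln(1/\gamma)-4\ >\ 0.$$

Here we used $[\gamma,1]\subset[x,x/u]$. The set of such $(x,y)$ has area at least $cu\ln(1/u)$. The average is an $L^1$ limit of elements of $K_v$, and $P(S>0)$ is lower semicontinuous in $L^1$. Now apply (3). □

### 4.3 Comparison with bAUC and RankSVM

Although cAUC need not exceed bAUC for every classifier, its better worst-case guarantee can change the classifier that is selected. Recall from [9] that, for linear scores, maximizing bAUC amounts to minimizing $H(w)=E[w^T(Z^--Z^+)+1]^+$. RankSVM adds a nonnegative multiple of $\|w\|_2$ or $\|w\|_2^2$.

**Proposition 9.** *Let $0<\epsilon<1/3$. Let $Z^-$ equal $(-\epsilon,0)$ with probability $\epsilon$ and $(0,-1)$ otherwise. Let $Z^+$ equal $(-2,-1)$ with probability $\epsilon^2$ and $(0,0)$ otherwise. Every linear bAUC maximizer and every RankSVM solution has $1-AUC\ge\epsilon(1-\epsilon^2)$. In contrast, $w=(1,1)$ has*

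$$1-AUC\le1-cAUC\le6\epsilon^2\ln\frac{e}{6\epsilon^2}.$$

*Proof.* We have

$$\begin{aligned}H(w)={}&(1-\epsilon)(1-\epsilon^2)[1-w_2]^++\epsilon(1-\epsilon^2)[1-\epsilon w_1]^+\\&+(1-\epsilon)\epsilon^2[1+2w_1]^++\epsilon^3[1+(2-\epsilon)w_1+w_2]^+.\end{aligned}$$

For $w_1>-1/2$, the slope in $w_1$ is at least $2(1-\epsilon)\epsilon^2-\epsilon^2>0$. So every minimizer, with or without the penalty, has $w_1\le0$. A bAUC maximizer is a positive multiple of a minimizer of $H$. All these classifiers misrank the pair $(-\epsilon,0),(0,0)$, which has probability $\epsilon(1-\epsilon^2)$.

For $w=(1,1)$, the set $R$ is given by

$$(1-\epsilon)\min\{1,\epsilon/x\}+3\min\{1,\epsilon^2/y\}\ge1.$$

The second term must be at least $\epsilon$, so $y\le3\epsilon$. One of the terms must be at least $1/2$, so $x\le2\epsilon$ or $y\le6\epsilon^2$. Hence $r\le6\epsilon^2$. □

## 5 Conclusion

Among convex bounds that see only the total error, bPOE is optimal. Once a bound may use independence, the optimal exponent improves from $1/2$ to $2/3$, and Balanced bPOE attains it. For AUC, convexity costs exactly a logarithmic factor in the worst case, and buffering each class separately attains this order.

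These guarantees are relative to the best convex bound, or equivalently to the robust probability $V$, which can be much larger than POE itself. We have not optimized the constants, and a polylogarithmic gap remains in Proposition 2 for intermediate $n$.

## 6 Appendix A: Proof of Proposition 4

The proof of (5) works for any product measure $P$. Let $v=V(X)$ and let $m_i$ be a median of $X_i$. For a scale $\omega>0$, put

$$J_\omega=\sum_i(X_i-m_i)I_{X_i>m_i+\omega},\qquad N(\omega)=\sum_iE\min\{1,(X_i-m_i)^2/\omega^2\}.$$

Lemma 1 uses large values to raise outcomes that are just below zero. Lemma 2 adds a first-passage argument in the manner of Lévy and Hoffmann-Jørgensen [5]. Pooling and first passage also underlie the quadratic estimate of [6]. Here the balance constraints let us compare two different poolings, which produces the exponent $3/2$.

**Lemma 1.** *If $t\lambda\le P$, $\lambda_i\ge\eta P_i$ for all $i$, and $\lambda(S<-\omega)\le\eta/16$, then*

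$$v\ge\frac{\eta^2t}{768}\min\{1,\ tE_\lambda J_\omega/\omega\}.$$

*Proof.* Let $f_i\le1/t$ be the density of $\lambda_i$ with respect to $P_i$, and let $F_i=\{X_i>m_i+\omega\}$. Put

$$x=\frac{tE_\lambda J_\omega}{\omega},\qquad\theta=\frac{\eta}{16(1+2x)},\qquad g_i=\theta tf_iI_{F_i},\qquad l_i=\frac{E[g_i(X_i-m_i)]}{\omega}.$$

Then $g_i\le1$ and $\sum_il_i=\theta x\le1$. Construct independent $Y_i$ as follows. On $F_i$, lower $X_i$ to $m_i$ with probability $g_i$. On $\{X_i\le m_i\}$, raise $X_i$ by $\omega$ with probability $l_i$. Otherwise leave it unchanged.

Let $\phi$ be nondecreasing and convex, and let $s=(\phi(m_i+\omega)-\phi(m_i))/\omega$. Raising increases $E\phi$ by at most $l_i\omega s$. Lowering decreases it by at least $sE[g_i(X_i-m_i)]=l_i\omega s$. Thus $Y_i\preceq X_i$.

The functions $f_i-1$ are the projections of $d\lambda/dP$ onto mutually orthogonal subspaces of $L^2(P)$. Hence $\sum_iE(f_i-1)^2\le1/t$. Since $f_i^2\le(f_i-1)^2+2f_i$,

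$$E_\lambda\sum_ig_i=\theta t\sum_iE[f_i^2I_{F_i}]\le\theta t\Big(\frac1t+2\sum_i\lambda(F_i)\Big)\le\theta(1+2x)=\frac{\eta}{16}.$$

So $\Gamma=\{S\ge-\omega,\ \sum_ig_i\le1/2\}$ satisfies $\lambda(\Gamma^c)\le3\eta/16$.

Let $\Lambda=\sum_il_iI_{X_i\le m_i}\le\theta x$. Balance gives $E_\lambda\Lambda\ge\eta\theta x/2$, and therefore $E_\lambda[\Lambda I_\Gamma]\ge\eta\theta x/4$.

Given $U\in\Gamma$, no coordinate is lowered with probability at least $1/2$. Some coordinate is raised with probability at least $1-e^{-\Lambda}\ge\Lambda/2$. These events concern disjoint sets of coordinates, and together they imply $\sum_iY_i\ge0$. Thus

$$v\ge\tfrac14E[\Lambda I_\Gamma]\ge\frac{t\eta\theta x}{16}=\frac{\eta^2t}{256}\cdot\frac{x}{1+2x}\ge\frac{\eta^2t}{768}\min\{1,x\}.\qquad\square$$

**Lemma 2.** *If $v$ is below a sufficiently small absolute constant, then $ES<0$ and $E[S]^+\le Cv|ES|$.*

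*Proof.* Taking $Y_i=EX_i$ in (2) shows that $ES<0$. Let $\Delta=E[-S]^+$ and $\omega=16\Delta$. Lemma 1 with $\lambda=P$ and $t=\eta=1$ gives $EJ_\omega\le768v\omega$.

Put $\sigma=E|S-ES|\le2\Delta$. By Jensen's inequality, every subsum $T$ has $E|T-ET|\le\sigma$. Its medians are therefore within $\sigma$ of its mean.

Let $R_k=\sum_{i>k}X_i$ have median $r_k$. Let $\tau$ be the first $k\ge0$ with $\sum_{i\le k}X_i+r_k\ge0$. Then $\{S\ge0\}\subset\{\tau\le n\}$. Since $R_k$ is independent of $\{\tau=k\}$, we have $P(\tau\le n)\le2P(S\ge0)\le2v$. In particular, $\tau\ne0$. On $\{\tau=k\}$,

$$S<R_{k-1}-r_{k-1}\le(X_k-m_k)+|R_k-ER_k|+2\sigma\le\omega+J_\omega+|R_k-ER_k|+2\sigma.$$

It follows that $E[S]^+\le2v(\omega+3\sigma)+EJ_\omega\le Cv\Delta$. Substitute $\Delta=|ES|+E[S]^+$ and rearrange. □

**Lemma 3.** *For every subsum $T$ with median $m$, every $z$ and every $\omega>0$,*

$$P(S\ge z-\omega,\ T\le m-\omega)\le2P(T\le m-\omega)P(S\ge z).\tag{8}$$

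*There is an absolute constant $C_0$ such that, if $N(\omega)\ge C_0k$ for an integer $k\ge1$, then*

$$P(S\ge z-\omega)\le2kP(S\ge z)+(3/4)^k.\tag{9}$$

*Proof.* The event in (8) implies $S-T\ge z-m$. The latter event is independent of $T$ and has probability at most $2P(S\ge z)$. This proves (8).

Esseen's concentration inequality [2] states that, for $T=\sum_{i\in F}X_i$ and independent copies $X_i'$,

$$\sup_yP(y\le T\le y+\omega)\le C\Big(\sum_{i\in F}E\min\{1,(X_i-X_i')^2/\omega^2\}\Big)^{-1/2}.$$

Each summand on the right is at least half the corresponding summand of $N(\omega)$, because $P(|X_i-X_i'|\ge s)\ge\frac12P(|X_i-m_i|\ge s)$.

The summands of $N(\omega)$ are at most one. We can therefore form $k$ disjoint blocks, each contributing at least $C_0-1$. For large $C_0$, each block sum $T$ with median $m$ has $P(m-\omega\le T\le m)\le1/4$, and so $P(T\le m-\omega)\ge1/4$. The probability that no block satisfies $T\le m-\omega$ is at most $(3/4)^k$. Summing (8) over the blocks gives (9). □

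**Proof of (5).** Suppose that $v\le\kappa\eta^2t^{3/2}$. We derive a contradiction for a sufficiently small absolute constant $\kappa$. Put $\ell=\ln(e/t)$. Then $\ell\le2t^{-1/2}$ and $v\ell\le2\kappa t$.

If $E_\lambda[-S]^+=0$, then $v\ge P(S\ge0)\ge t$, a contradiction. Otherwise, rescale $X$ so that $E_\lambda[-S]^+=\eta/16$. Since $E_\lambda S\ge0$,

$$\lambda(S<-1)\le\eta/16,\qquad P(S\ge-1)\ge15t/16,\qquad E[S]^+\ge t\eta/16.\tag{10}$$

*Step 1: The total fluctuation at scale one is small.* Let $k=\lceil8\ell\rceil$. Then $(3/4)^k\le t/4$ and $2kv\le36\kappa t$. So (9) with $z=0$ and $\omega=1$ would contradict (10). Hence $N:=N(1)\le9C_0\ell$.

*Step 2: The center is not far above zero.* Let $Z_i=(X_i-m_i)I_{|X_i-m_i|\le1}$. Write $S=b+Z+J_1-G$, where

$$b=\sum_i(m_i+EZ_i),\qquad Z=\sum_i(Z_i-EZ_i),\qquad G=\sum_i(m_i-X_i)I_{X_i<m_i-1}.$$

The inequality $e^x\le1+x+2x^2$ for $|x|\le2$ gives $Ee^{\pm Z}\le e^{2N}$. Put $M=2N+2\ell\le C\ell$. Then

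$$E_\lambda Z\le\ln E_\lambda e^Z\le M,\qquad P(Z<-M)\le t/4.$$

We claim that $b\le M$. Otherwise, $S<0$ would imply $Z<-M$ or $G>0$. Apply (8) to each coordinate and use $\sum_iP(X_i\le m_i-1)\le N$. This would give $P(S\ge-1)\le v+t/4+2Nv$, contrary to (10).

*Step 3: The large positive values have bounded mean under $\lambda$.* Lemma 1 and (10) give

$$\min\{1,tE_\lambda J_1\}\le768\kappa\sqrt t<\sqrt t.$$

Hence $E_\lambda J_1\le t^{-1/2}$.

*Step 4: Balance bounds the mean of $S$.* Since $G$ is a sum of nonnegative one-variable functions, $E_\lambda G\ge\eta EG$. Thus

$$0\le E_\lambda S\le b+M+t^{-1/2}-\eta EG.$$

Using $ES<0$ and $b\le M$, we obtain

$$\eta|ES|\le\eta(EG-b)\le(1-\eta)b+M+t^{-1/2}\le Ct^{-1/2}.$$

Lemma 2 now gives $E[S]^+\le Cv/(\eta\sqrt t)\le C\kappa\eta t$. This contradicts (10) and proves (5).

**Proof of (6).** Let $(\beta,Q,f)$ be feasible in Definition 3, with $t=E_Qf>0$. Let $V_Q$ denote (2) with the laws of the $X_i$ taken under $Q$. Applying (5) under $Q$ to $\lambda=fQ/t$ gives $V_Q(X)\ge c\eta^2t^{3/2}$.

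Let $\beta_i=1/\|dQ_i/dP_i\|_\infty$, so that $\prod_i\beta_i\ge\beta$. Write $P_i=\beta_iQ_i+(1-\beta_i)Q_i'$. Contracting only the first component of each mixture shows that $V(X)\ge\beta V_Q(X)$. Since $\eta=\delta\beta^{1/4}/4$, we conclude that

$$V(X)\ge c\,\delta^2(\beta t)^{3/2}.$$

Taking the supremum gives the first inequality in (6). Proposition 1 gives the second. □

## 7 Appendix B: Proof of Proposition 2

Adding zero coordinates in (3) shows that $\psi_n\ge\psi_2$. The lower bound therefore follows from Propositions 5 and 8. Propositions 3 and 4 give $\psi_n(v)\le Cv^{2/3}$.

For the other two upper bounds, let $X\in K_v$ and $t=p(X)$. Both are trivial unless $t>v$ and $n\le1/v$, so assume these inequalities. Then $\ell:=\ln(en/t)\le CL$.

Partition the range of each $U_i$ into at most $M$ cells, and let $T$ be the tuple of cells containing $U$. Conditional expectation given $T$ maps $\mathscr X_n$ into a space of dimension at most $nM$. It maps tuples with $V\le v$ to tuples with $p\le v$. By Carathéodory's theorem, $E[X\mid T]$ is a convex combination of at most $nM+1$ such images. A union bound gives

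$$P\big(E[S\mid T]\ge0\big)\le(nM+1)v.\tag{11}$$

It remains to choose partitions for which the left side is large.

A *ladder* with parameters $\gamma,J$ on a set $F\subset[0,1]$ is a partition $F_0,\dots,F_J$ such that the values of $X_i$ on $F_j$ do not exceed those on $F_{j+1}$. The cells have relative measures $(1-\gamma)\gamma^j$ for $j<J$, and $\gamma^J$ for the last cell. Ladders exist because $U_i$ has no atoms. Moving up one cell multiplies the measure by at least $\gamma$. The mean on the new cell is at least every value on the old one.

*Case 1: The bound $Cn^2Lv$.* In each coordinate, use a ladder on $[0,1]$ with $\gamma=1-1/(2n)$. Choose $J\le Cn\ell$ so that $n\gamma^J\le t/2$.

The tuples of cells that meet $\{S\ge0\}$ and contain no last cell have total probability at least $t/2$. Move every coordinate of such a tuple up one cell. This map is injective, multiplies probabilities by at least $\gamma^n\ge1/2$, and produces tuples with $E[S\mid T]\ge0$. By (11), $t\le Cn^2\ell v$.

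*Case 2: The bound $CnL^3v$.* Let $k=\lceil8\ell\rceil$, and take $m_i,N,C_0$ from Appendix A. The function $N$ is continuous on $(0,\infty)$ and tends to zero at infinity. Choose $\omega>0$ with $N(\omega)=C_0k$ if possible. Otherwise $N<C_0k$ everywhere, and we put $\omega=0$. In either case,

$$P(S\ge\omega)\ge\frac{t}{4k},\qquad\sum_iP(|X_i-m_i|>\omega)\le C_0k.\tag{12}$$

For $\omega>0$, the first inequality is (9) with $z=\omega$.

On each of the tails $\{X_i>m_i+\omega\}$ and $\{X_i<m_i-\omega\}$, use a ladder with $\gamma=1-1/k$ and $J=2k^2$. The probability that some coordinate is in a last cell is at most $ne^{-2k}\le e^{-k}$. The number $W$ of coordinates in a tail satisfies $Ee^W\le e^{2C_0k}$. Hence $P(W>(2C_0+1)k)\le e^{-k}$.

Next, partition the middle set $\{|X_i-m_i|\le\omega\}$. If $\omega=0$, keep it as one cell. Otherwise let $\alpha=1/((C_0+2)k)$. Cut the range of $X_i-m_i$ at the points $\pm\omega(1+\alpha)^{-j}$, stopping when the central interval has length at most $\alpha\omega/n$. Each coordinate now has at most $C\ell^2$ cells in total.

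Let $\Delta_i=X_i-E[X_i\mid T]$ on the middle set and $\Delta_i=0$ elsewhere. These variables are independent and centered. On the middle set, $|\Delta_i|\le\alpha\max\{|X_i-m_i|,\omega/n\}$. Thus $|\Delta_i|\le\alpha\omega$ and $\sum_iE\Delta_i^2\le\alpha^2\omega^2(C_0k+1)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$P\Big(\sum_i\Delta_i>\omega\Big)\le e^{C_0k+1-1/\alpha}\le e^{-k}.$$

If $\omega=0$, this holds because all $\Delta_i$ vanish.

Consider the event that $S\ge\omega$, $\sum_i\Delta_i\le\omega$, $W\le(2C_0+1)k$, and no coordinate is in a last cell. By (12), its probability is at least $t/(4k)-3e^{-k}\ge t/(8k)$. In each tuple of cells meeting this event, move every tail coordinate up one cell and leave the middle coordinates fixed. This map is injective and multiplies probabilities by at least $\gamma^{(2C_0+1)k}\ge c$. The mean of $S$ on the new tuple is at least $S-\sum_i\Delta_i\ge0$, evaluated at a point of the event in the old tuple.

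Hence the left side of (11) is at least $ct/\ell$, and $t\le Cn\ell^3v$. Taking the supremum over $X\in K_v$ completes the proof. □
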